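\documentclass{amsproc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rmax}{\mathbb{R}_{\max}}
\newcommand{\lb}{\ell_*}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\tilde b^+}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pty}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Strong Regularity for a Countable State Space]{A Characterisation of Strong Regularity\\ for a Countable State Space}
\author{Claude}
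\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 90B80; Secondary 15A80, 90C08}

\begin{abstract}
A square max-plus matrix $B$ is strongly regular if some equation $Bf=g$ has exactly one solution. By a theorem of Butkovi\v{c} and Hevery, this happens precisely when the assignment problem for $B$ has a single optimal permutation. For countable matrices whose entries tend to $-\infty$ away from the diagonal, Akian, Gaubert and Kolokoltsov obtained necessary conditions and sufficient conditions, with a gap between the two. We give conditions that are both necessary and sufficient, and that apply to every countable matrix. They cover the four spaces of solutions considered by these authors, as well as all the spaces $\ell_p$ and other symmetric sequence spaces. Strong regularity holds exactly when an optimal assignment is isolated and its matrix of maximal path weights satisfies a growth condition, which we determine for each space. The proofs use finitely supported perturbations of dual solutions, greedy matchings and a truncation procedure.
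\end{abstract}
\maketitle

\section{Introduction}

Consider a real $n\times n$ matrix $B=(b_{ij})$ and the map given by $(Bf)_i=\max_j(b_{ij}-f_j)$. Up to the sign of $f$, this is a linear operator over the max-plus semiring $\rmax=\R\cup\{-\infty\}$. The matrix is called \emph{strongly regular} if some $g\in\R^n$ has exactly one preimage. Butkovi\v{c} and Hevery~\cite{BH} proved that this is the case if and only if a single permutation $F$ maximises $\sum_i b_{iF(i)}$. In tropical geometry the same property is known as tropical nonsingularity~\cite{RGST}.

Akian, Gaubert and Kolokoltsov~\cite{AGK} took up the question for a countable state space $X$. The answer then depends on the space $\lb$ in which $f$ and $g$ are sought. They considered the spaces $\ell_1\subset\ell_{0,1}\subset\ell_0\subset\ell_\infty$ of summable functions, convergent functions of finite variation, convergent functions and bounded functions. They assumed a tightness condition (TC): $b_{xy}$ tends to $-\infty$ as the distance from $x$ to $y$ grows. For the first three spaces they showed that strong regularity yields a strictly optimal assignment~\cite[Theorem~3.4]{AGK}. They proved a converse under the additional hypothesis (PC) that one of two particular potentials belongs to $\lb$~\cite[Theorem~3.5]{AGK}. For $\ell_0$, both results require the spheres of $X$ to have bounded cardinality, which excludes $\Z^2$. The gap between the necessary and the sufficient conditions is pointed out in~\cite[Remark~3.6]{AGK}, and we know of no later work that closes it.

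In this paper we characterise strong regularity in each of the four spaces, in $\R^X$, and in every symmetric space, such as $\ell_p$ for $0<p<\infty$. We assume neither (TC), nor (PC), nor a bound on the spheres. Each criterion has two parts.

The first part replaces uniqueness. The optimal assignment must be \emph{isolated}: the loss incurred by changing the partner of a given point must be bounded away from zero. The second part bounds the matrix $\bp$ of the gains obtainable by chains of exchanges. For $\ell_1$, all the tropical minors of $\bp$ must have a common upper bound. For $\ell_p$, the values of the bottleneck matching problems for $\bp$ must form a sequence in $\ell_p$. For $\ell_{0,1}(\Z^2)$ and a tight kernel, one needs a bound on the minors whose row and column sets are adjacent.

In the setting of~\cite{AGK}, it follows that the necessary conditions found there are sufficient for $\ell_0$. They are not sufficient for $\ell_1$ or $\ell_{0,1}$, and (PC) is not necessary for any of these three spaces.

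Our approach separates the existence of a dual solution from its strictness. The framework, the kernel $\bp$ and the saturation graph come from~\cite{AGK}. The description of uniquely solvable equations goes back to the coverings of Vorobyev~\cite{Vo}, see also~\cite{AGK2}. When no growth is prescribed, the existence criterion for dual solutions is due to Artstein-Avidan, Sadovsky and Wyczesany~\cite{ASW}, see also~\cite{BBG,ZR}. We make a dual solution strict by a countable convex combination, as is done in weak KAM theory~\cite{FS,Za}. What allows us to stay in $\lb$ is that the terms can be taken with finite support. This replaces the ``perestroika'' algorithm of~\cite{AGK}. The space $\ell_{0,1}$ needs a further exchange argument, modelled on translation submodularity in discrete convex analysis~\cite{Mu}.

Section~\ref{sec-prelim} contains the definitions. The results are stated in Section~\ref{sec-main} as Theorems~\ref{thA}, \ref{thB} and~\ref{thC}, whose proofs occupy Sections~\ref{secA}, \ref{secB} and~\ref{secC}.

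We mention some related work. The geometry of finite strongly regular matrices is studied in~\cite{Bu,GJST}. The existence of optimal matchings in infinite weighted graphs, which we do not address, is the subject of~\cite{ABGS}. Our bottleneck values play the part of singular values in the theory of operator ideals, and may be compared with the max-plus singular values of~\cite{Ho}.

\section{Definitions and preliminary results}\label{sec-prelim}

Let $X$ be a countably infinite set, with a distance $d$ for which bounded sets are finite. We write $x\to\infty$ when $x$ leaves every finite set. Thus $\limsup_{x,y\to\infty}$ means $\inf_Z\sup_{x,y\notin Z}$, where $Z$ runs over the finite subsets of $X$. For bijections $F,G$ of $X$, put $\rho(F,G)=\sup_x d(F(x),G(x))$. We call $F$ \emph{locally bounded} if $\rho(F,I)<\infty$, where $I$ is the identity.

A \emph{kernel} is a map $b:X\times X\to\rmax$. It acts on real functions by
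\[
(Bf)_x=\sup_y\,(b_{xy}-f_y),\qquad (B^Tg)_y=\sup_x\,(b_{xy}-g_x).
\]
The value $-\infty$ is absorbing in all sums. The following condition is assumed only where we say so:
\begin{itemize}
\item[(TC)] $\sup\{b_{xy}\mid d(x,y)\ge n\}\to-\infty$ as $n\to\infty$.
\end{itemize}

As in~\cite{AGK}, $\ell_0$ is the space of real functions on $X$ with a finite limit at infinity. The space $\ell_{0,1}$ consists of the $u\in\ell_0$ such that, for every $M$,
\[
\|u\|_{0,1,M}:=\sup\Big\{\sum_x|u_{G(x)}-u_x|\ \Big|\ G\text{ a bijection},\ \rho(G,I)\le M\Big\}<\infty .
\]
It contains $\ell_1$ and is invariant under composition with locally bounded bijections~\cite[Properties~2.5 and~2.6]{AGK}. We denote by $c_0$ the space of functions tending to~$0$.

\begin{definition}
A \emph{symmetric space} is a linear subspace $\EC$ of $c_0$ that is invariant under all bijections of $X$, contains an everywhere positive function, and contains $v$ whenever $|v|\le|u|$ with $u\in\EC$.
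\end{definition}

Examples are $c_0$ and $\ell_p$ for $0<p<\infty$. A real sequence $(a_k)_{k\ge1}$ is said to belong to $\EC$ if it does so once $X$ is enumerated. The enumeration is immaterial.

\begin{pty}\label{relabel}
Let $\EC$ be symmetric, let $u\in\EC$, and let $\iota:A\to X$ be injective, with $A\subset X$. The function equal to $u_x$ at $\iota(x)$, and to $0$ outside $\iota(A)$, belongs to $\EC$.
\end{pty}
\begin{proof}
This is clear if $\iota$ extends to a bijection, in particular if $A$ is finite. Otherwise split $A$ into two infinite parts. On each of them $\iota$ extends to a bijection, and we add the two resulting functions.
\end{proof}

From now on $\lb$ stands for $\R^X$, $\ell_\infty$, $\ell_0$, $\ell_{0,1}$ or a symmetric space. In each case there is an everywhere positive function $\omega$ such that
\begin{equation}\label{omega}
|\phi|\le\omega\ \Longrightarrow\ \phi\circ G\in\lb\quad\text{for every bijection }G .
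\end{equation}
For the first four spaces, any positive $\omega\in\ell_1$ will do. In particular, $\lb$ contains the finitely supported functions.

\begin{definition}[{\cite[Definition~2.9]{AGK}}]\label{def-sr}
A kernel $b$ is \emph{$\lb$-strongly regular} if there are $f,g\in\lb$ such that $f$ is the only solution in $\lb$ of $Bh=g$, and $g$ is the only solution in $\lb$ of $B^Th=f$.
\end{definition}

Given a kernel $c$, the \emph{weight} of a path $(x_0,\dots,x_n)$, $n\ge1$, is $\sum_{i<n}c_{x_ix_{i+1}}$. We denote by $c^+_{xy}\in[-\infty,+\infty]$ the supremum of the weights of the paths from $x$ to $y$. The path is a \emph{circuit} if $x_n=x_0$. It is an \emph{elementary circuit} if moreover $n\ge2$ and $x_1,\dots,x_n$ are distinct. A real function $g$ is \emph{superharmonic} for $c$ if $c_{xy}\le g_x-g_y$ for all $x,y$. It is then also superharmonic for $c^+$.

A bijection $F$ is \emph{feasible} if $\beta_x:=b_{xF(x)}$ is finite for all $x$. In that case we put
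\[
\tilde b_{xy}=b_{xF(y)}-b_{yF(y)} .
\]
The dependence of $\beta$ and $\tilde b$ on $F$ is left implicit. We call a kernel $s$ \emph{closed} if $s_{xx}=0$ and $s_{xy}+s_{yz}\le s_{xz}$ for all $x,y,z$. If $\bp$ does not take the value $+\infty$, then it is closed, since a circuit of positive weight could be repeated.

\begin{definition}
A \emph{dual pair} for a feasible bijection $F$ is a pair $(f,g)$ of real functions such that the \emph{reduced kernel}
\[
c_{xy}=b_{xF(y)}-g_x-f_{F(y)}
\]
is nonpositive and vanishes on the diagonal. The pair is \emph{strict} if in addition $\sup_{y\ne x}\max(c_{xy},c_{yx})<0$ for every $x$. It is \emph{in $\lb$} if $f,g\in\lb$.
\end{definition}

The next property follows by substitution.

\begin{pty}\label{dual}
The pair $(f,g)$ is a dual pair for $F$ if and only if $f\circ F=\beta-g$ and $g$ is superharmonic for $\bp$. In that case $c_{xy}=\tilde b_{xy}-g_x+g_y$. Hence circuits have the same weight for $c$ and $\tilde b$, and $c^+_{xy}=\bp_{xy}-g_x+g_y$.
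\end{pty}

We turn to optimality. Given a feasible $F$ and a bijection $G$, we write
\[
\pi=F^{-1}\circ G,\qquad \Delta_x=b_{xF(x)}-b_{xG(x)}\in\R\cup\{+\infty\}.
\]

\begin{definition}
A feasible bijection $F$ is an \emph{isolated solution} of the assignment problem if, for every $x$, there is $\eps>0$ such that $\sum_z\Delta_z\ge\eps$ whenever $G$ differs from $F$ at $x$ and at only finitely many other points. It is \emph{strongly isolated} if, in addition,
\begin{equation}\label{iso-inf}
\limsup_{y,z\to\infty}\,(\bp_{yx}+\bp_{xz})<0\qquad\text{for every }x .
\end{equation}
\end{definition}

Decomposing $\pi$ into cycles, we see that $F$ is isolated if and only if, for every $x$, the $\tilde b$-weights of the elementary circuits through $x$ have a negative upper bound. Condition~\eqref{iso-inf} asks the same of paths through $x$ whose two ends are remote.

The first three notions in the next definition are those of~\cite{AGK}. We denote by $X_n$ the ball of radius $n$ about a fixed base point.

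\begin{definition}\label{def-strong}
A feasible bijection $F$ is
\begin{itemize}
\item[(a)] a \emph{strong solution} if $\liminf_K\sum_{x\in K}\Delta_x>0$ for all $G\ne F$, the lower limit being taken along the finite sets $K$ ordered by inclusion;
\item[(b)] a \emph{strong local solution} if this holds for all $G\neq F$ with $\rho(F,G)<\infty$;
\item[(c)] a \emph{strong local restricted solution} if $\liminf_n\sum_{x\in X_n}\Delta_x>0$ for all $G\ne F$ with $\rho(F,G)<\infty$;
\item[(d)] an \emph{orbitwise strong solution} if $\liminf_n\sum_{z\in O_n}\Delta_z>0$ for all $G$ and $x$ with $G(x)\ne F(x)$, where $O_n=\{\pi^k(x)\mid |k|\le n\}$.
\end{itemize}
\end{definition}

A solution in any of the above senses is called an \emph{$\lb$-solution} if $\beta\in\lb$.

Finally, a \emph{matching} is a finite family of pairs $(x_i,y_i)$ in which the $x_i$ are distinct and the $y_i$ are distinct. Let $s:X\times X\to[-\infty,+\infty]$. Its \emph{bottleneck values} are
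\[
\sigma_k(s)=\sup\Big\{\min_{1\le i\le k}s_{x_iy_i}\ \Big|\ (x_i,y_i)_{1\le i\le k}\text{ a matching}\Big\},\qquad k\ge1 .
\]
The sequence $\sigma(s)$ is nonincreasing, and $\sigma_1(s)=\sup s$. It is nonnegative if the diagonal of $s$ is. The (tropical) \emph{minors} of $s$ are
\[
\per s[K,L]=\max\Big\{\sum_{x\in K}s_{xH(x)}\ \Big|\ H:K\to L\text{ a bijection}\Big\},
\]
where $K,L$ are finite sets of the same cardinality. The empty minor is $0$.

\section{Main results}\label{sec-main}

The first theorem does not involve the distance $d$.

\begin{theorem}\label{thA}
Let $b$ be any kernel.
\begin{itemize}
\item[(i)] It is $\R^X$-strongly regular if and only if it has an isolated solution such that $\bp_{xy}<+\infty$ for all $x,y$. If $b$ is real valued, the condition on $\bp$ can be omitted.
\item[(ii)] It is $\ell_\infty$-strongly regular if and only if it has an isolated $\ell_\infty$-solution such that $\sup\bp<\infty$.
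\item[(iii)] It is $\ell_0$-strongly regular if and only if it has a strongly isolated $\ell_0$-solution such that
\begin{equation}\label{cond0}
\sup\bp<\infty\qquad\text{and}\qquad\limsup_{x,y\to\infty}\bp_{xy}\le0 .
\end{equation}
\item[(iv)] For a symmetric space $\EC$, it is $\EC$-strongly regular if and only if it has a strongly isolated $\EC$-solution such that $\sigma(\bp)\in\EC$. For $\EC=\ell_1$, the condition on $\bp$ is equivalent to $\sup_{K,L}\per\bp[K,L]<\infty$.
\end{itemize}
\end{theorem}

For $\ell_{0,1}$, only some of the minors matter. To select them, we put
\[
\langle s,t\rangle=\sup_{K,L}\big(\per s[K,L]+\per t[K,L]\big).
\]
Let $\chi^M_{xy}=0$ if $d(x,y)\le M$, and $\chi^M_{xy}=-\infty$ otherwise. Then $\langle s,\chi^M\rangle$ is the supremum of $\per s[K,L]$ over the sets $K,L$ that can be matched with each other within distance $M$. To account for the limit at infinity, we also allow remote points to be matched at a small cost. For $\eps>0$ and a finite set $Z$, let $t^{(\eps,Z)}_{xy}=\max(t_{xy},-\eps)$ if $x,y\notin Z$, and $t^{(\eps,Z)}_{xy}=t_{xy}$ otherwise. Put
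\[
\langle s,t\rangle_\infty=\sup_{\eps>0}\ \inf_{Z\text{ finite}}\ \langle s,t^{(\eps,Z)}\rangle .
\]
Without (TC), an optimal bijection $F$ need not be locally bounded, and proximity must be measured among the columns as well as among the rows. This leads to the kernels
\begin{equation}\label{tau}
\tau^M_{xy}=\max\big(\chi^M_{xy},\ \chi^M_{F(x)F(y)}+\beta_y-\beta_x\big).
\end{equation}

\begin{theorem}\label{thB}
{\rm(i)} A kernel $b$ is $\ell_{0,1}$-strongly regular if and only if it has a strongly isolated $\ell_0$-solution such that $\sup\bp<\infty$ and $\langle\bp,\tau^M\rangle_\infty<\infty$ for all $M\ge1$.

{\rm(ii)} Under {\rm(TC)}, this holds if and only if $b$ has a strongly isolated $\ell_{0,1}$-solution such that $\sup\bp<\infty$ and $\langle\bp,\chi^M\rangle_\infty<\infty$ for all $M\ge1$.

{\rm(iii)} If moreover $X=\N$, or $X=\Z^k$ with $k\ge2$, with the nearest neighbour graph distance, then the conditions on $\bp$ in {\rm(ii)} reduce to $\langle\bp,\chi^1\rangle<\infty$.
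\end{theorem}

For tight kernels, isolation comes down to strict optimality.

\begin{theorem}\label{thC}
Assume {\rm(TC)}. In Theorems~\ref{thA} and~\ref{thB}, the words ``strongly isolated'' can be replaced by ``orbitwise strong''. They can also be replaced
\begin{itemize}
\item[(a)] by ``strong'' if the space is $\ell_1$;
\item[(b)] by ``strong local'' if the space is $\ell_1$ or $\ell_{0,1}$;
\item[(c)] by ``strong local restricted'' if the space is $\ell_0$ and $\#X_n-\#X_{n-1}$ is bounded.
\end{itemize}
\end{theorem}

In particular, we obtain the following statements in the language of~\cite{AGK}.

\begin{corollary}\label{cor}
Let $b$ satisfy {\rm(TC)}.
\begin{itemize}
\item[(i)] It is $\ell_1$-strongly regular if and only if it has a strong $\ell_1$-solution for which the minors of $\bp$ are bounded above.
\item[(ii)] On $\N$, or on $\Z^k$ with $k\ge2$, it is $\ell_{0,1}$-strongly regular if and only if it has a strong local $\ell_{0,1}$-solution for which $\langle\bp,\chi^1\rangle<\infty$.
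\item[(iii)] If $\#X_n-\#X_{n-1}$ is bounded, it is $\ell_0$-strongly regular if and only if it has a strong local restricted $\ell_0$-solution satisfying~\eqref{cond0}.
\end{itemize}
\end{corollary}

\begin{remark}
The potentials of~\cite{AGK} are $\bar\phi_x=\sup_y\bp_{xy}$ and $\bar\psi_y=\sup_x\bp_{xy}$. They are bounded exactly when $\sup\bp<\infty$. Thus~\eqref{cond0} is the necessary condition on $\bp$ obtained in~\cite[Theorem~3.4]{AGK}, and Corollary~\ref{cor}(iii) contains the converse of part~(iii) of that theorem. Hypothesis (PC) asks that $\bar\phi$ or $\bar\psi$ belong to $\lb$. Then $\bar\phi$ or $-\bar\psi$ is a superharmonic function in $\lb$, so our conditions on $\bp$ hold by Propositions~\ref{exist} and~\ref{exist01}. Hence Theorem~\ref{thC} contains~\cite[Theorem~3.5]{AGK}.
\end{remark}

In the next three examples the diagonal entries are $0$ and the entries not listed are $-\infty$. In each of them the identity is the only feasible bijection. It is therefore a solution in all the senses of Definition~\ref{def-strong}, and $\tilde b=b$. The first example shows that (PC) is not necessary.

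\begin{ex}
On $X=\Z$, let $b_{x,x+1}=1$ for $|x|=1$ and $b_{x,x+1}=0$ for $|x|\ge2$. The positive entries of $b^+$ are equal to $1$ and lie in row $1$ or column $0$. So all minors are at most $2$, and $b$ is $\ell_1$-strongly regular. By Proposition~\ref{normal} it is also strongly regular for $\ell_{0,1}$ and $\ell_0$. However, $(\bar\phi_x,\bar\psi_x)$ equals $(1,0)$ for $x\le-1$ and $(0,1)$ for $x\ge2$. Neither potential belongs to $\ell_0$.
\end{ex}

The second example shows that~\eqref{cond0} does not suffice for $\ell_1$ or $\ell_{0,1}$.

\begin{ex}
Let $X=\N=\{1,2,\dots\}$. If $b_{x,x+1}=x^{-r}-(x+1)^{-r}$ with $r>0$, then $b^+_{xy}=x^{-r}-y^{-r}$ for $x\le y$, and $\sigma_k(b^+)=k^{-r}$. Condition~\eqref{cond0} always holds, but $b$ is $\ell_p$-strongly regular exactly when $pr>1$.

If instead $b_{x,x+1}=1/x$ for odd $x$ only, then~\eqref{cond0} holds and $\langle b^+,\chi^1\rangle=\infty$. This kernel is strongly regular for $\ell_0$ but not for $\ell_{0,1}$.
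\end{ex}

The third example shows that, without (TC), strict optimality cannot replace~\eqref{iso-inf}.

\begin{ex}
On $X=\Z$, let $b_{y0}=b_{0z}=0$ for $y<0<z$. The identity is an isolated strong solution, both potentials vanish, and all minors are nonpositive. But~\eqref{iso-inf} fails at $x=0$. The kernel is strongly regular for $\ell_\infty$ but not for $\ell_0$.
\end{ex}

\section{Dual pairs and local perturbations. Proof of Theorem~\ref{thA}}\label{secA}

We begin with a version of~\cite[Theorem~3.1 and Proposition~4.7]{AGK} that needs no tightness.

\begin{proposition}\label{normal}
A kernel is $\lb$-strongly regular if and only if some feasible bijection has a strict dual pair in $\lb$.
\end{proposition}
\begin{proof}
Let $(f,g)$ be a strict dual pair for $F$. Then $Bf=g$ and $B^Tg=f$. If $h$ is real and $Bh=g$, then $h\ge B^Tg=f$, so
\[
\sup_{y\ne F(x)}(b_{xy}-h_y)\le\sup_{y\ne F(x)}(b_{xy}-f_y)<g_x .
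\]
Hence $b_{xF(x)}-h_{F(x)}=g_x$ for all $x$, that is, $h=f$. The transposed equation is treated in the same way.

Conversely, let $f,g$ be as in Definition~\ref{def-sr}. Every row and every column of $e_{xy}=b_{xy}-g_x-f_y$ has supremum $0$. If we add $1$ to $f$ at a single point $y$, we remain in $\lb$ and no longer have a solution. So there is a row $H(y)$ such that $\sup_{z\ne y}e_{H(y)z}<0$, and then $e_{H(y)y}=0$. Likewise, for each $x$ there is a column $F(x)$ such that $\sup_{z\ne x}e_{zF(x)}<0=e_{xF(x)}$. Column $F(x)$ has only one zero, so $H(F(x))=x$. Row $H(y)$ has only one zero, so $F(H(y))=y$. Thus $F$ is a feasible bijection, and $(f,g)$ is a strict dual pair for it.
\end{proof}

The next lemma creates a gap in one row and one column.

\begin{lemma}\label{bump}
Let $c$ be a nonpositive kernel with zero diagonal, and let $x\in X$. Suppose that the weights of the elementary circuits through $x$ have a negative upper bound. Then there are $\eps>0$ and a function $\phi$ with $|\phi|\le1$, superharmonic for $c$, such that
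\begin{equation}\label{gap}
c_{yz}-\phi_y+\phi_z\le-\eps/2\qquad\text{if }y\ne z\text{ and }x\in\{y,z\}.
\end{equation}
If $\limsup_{y\to\infty}c^+_{yx}<0$ or $\limsup_{z\to\infty}c^+_{xz}<0$, then $\phi$ can be taken with finite support.
\end{lemma}
\begin{proof}
Choose $\eps\in(0,1]$ such that these circuits have weight at most $-\eps$. As $c\le0$, deleting a circuit from a path does not decrease its weight. Therefore $c_{xz}+c^+_{zx}\le-\eps$ for $z\ne x$. Put
\[
\phi_x=\eps/2,\qquad \phi_y=\max(0,\eps+c^+_{yx})\quad(y\ne x).
\]
For $y,z\ne x$ we have
\begin{align*}
c_{yz}+\phi_z&=\max(c_{yz},\,\eps+c_{yz}+c^+_{zx})\le\phi_y,\\
c_{yx}+\phi_x&\le c^+_{yx}+\eps/2\le\phi_y-\eps/2,\\
c_{xz}+\phi_z&=\max(c_{xz},\,\eps+c_{xz}+c^+_{zx})\le0=\phi_x-\eps/2 .
\end{align*}
This proves the first assertion. If $\limsup_yc^+_{yx}<0$, take $\eps$ so small that this upper limit is less than $-\eps$. Then $\phi$ has finite support. If $\limsup_zc^+_{xz}<0$, apply the construction to the transpose of $c$ and change the sign of $\phi$.
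\end{proof}

\begin{proposition}\label{strict}
Suppose that $F$ has a dual pair in $\lb$.
\begin{itemize}
\item[(i)] If $\lb$ is $\R^X$ or $\ell_\infty$, then $F$ has a strict dual pair in $\lb$ if and only if it is isolated.
\item[(ii)] If $\lb\subset\ell_0$, then $F$ has a strict dual pair in $\lb$ if and only if it is strongly isolated.
\end{itemize}
\end{proposition}
\begin{proof}
Let $(f,g)$ be a dual pair in $\lb$, with reduced kernel $c$. By Property~\ref{dual}, isolation can be tested on the circuits of $c$. In case (ii), $g_y-g_z\to0$ as $y,z\to\infty$, so~\eqref{iso-inf} is equivalent to
\begin{equation}\label{iso-c}
\limsup_{y\to\infty}c^+_{yx}<0\quad\text{or}\quad\limsup_{z\to\infty}c^+_{xz}<0,\qquad\text{for every }x .
\end{equation}

If the pair is strict, then for each $x$ there is $\eps>0$ with $c_{xy}\le-\eps$ for all $y\ne x$. Every elementary circuit through $x$, and every path from $x$ to another point, then has weight at most $-\eps$. This proves necessity.

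For sufficiency, let $\phi^x$ and $\eps_x$ be given by Lemma~\ref{bump}, with $\phi^x$ finitely supported in case (ii). Choose $\lambda_x>0$ with $\sum_x\lambda_x\le1$. In case (ii), take them so small that $\sum_x\lambda_x|\phi^x|\le\omega$, with $\omega$ as in~\eqref{omega}. This is possible because each $|\phi^x|/\omega$ is bounded and $X$ is countable. Put $\phi=\sum_x\lambda_x\phi^x$. In both cases $\phi$ and $\phi\circ F^{-1}$ belong to $\lb$. Since $c\le0$, we have for $y\ne z$
\[
c_{yz}-\phi_y+\phi_z\le\sum_x\lambda_x(c_{yz}-\phi^x_y+\phi^x_z)\le-\tfrac12(\lambda_y\eps_y+\lambda_z\eps_z).
\]
Hence $(f-\phi\circ F^{-1},\,g+\phi)$ is a strict dual pair in $\lb$.
\end{proof}

It remains to decide when a dual pair exists in $\lb$. We use the formula of McShane's extension theorem~\cite{Mc}.

\begin{lemma}\label{sandwich}
Let $s$ be a closed kernel, and let $u,v$ be real functions with $s_{xy}\le u_x+v_y$ for all $x,y$. Then $s$ has a superharmonic function $g$ with $-v\le g\le u$.
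\end{lemma}
\begin{proof}
Take $g_x=\sup_z(s_{xz}-v_z)$. The hypothesis gives $g\le u$, and $z=x$ gives $g\ge-v$. The inequality $s_{xy}+s_{yz}\le s_{xz}$ gives $s_{xy}+g_y\le g_x$.
\end{proof}

Part (i) of the next proposition is the countable case of~\cite[Theorem~3.2]{ASW}. We include its short proof.

\begin{proposition}\label{exist}
A closed kernel $s$ has a superharmonic function
\begin{itemize}
\item[(i)] in $\R^X$, always;
\item[(ii)] in $\ell_\infty$ if and only if $\sup s<\infty$;
\item[(iii)] in $\ell_0$ if and only if $\sup s<\infty$ and $\limsup_{x,y\to\infty}s_{xy}\le0$;
\item[(iv)] in a symmetric space $\EC$ if and only if $\sigma(s)\in\EC$;
\item[(v)] in $\ell_1$ if and only if its minors are bounded above.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Define $g$ one point at a time along an enumeration of $X$. Suppose that $g$ is superharmonic on a finite set $Y$, and let $x\notin Y$. We need a real $g_x$ with
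\[
\max_{y\in Y}(s_{xy}+g_y)\le g_x\le\min_{z\in Y}(g_z-s_{zx}).
\]
The left side is not $+\infty$ and the right side is not $-\infty$. They are correctly ordered because $s_{zx}+s_{xy}\le s_{zy}\le g_z-g_y$.

Necessity in (ii), (iii) and (v) is immediate from $s_{xy}\le g_x-g_y$. Sufficiency in (ii) is Lemma~\ref{sandwich} with $u=\sup s$ and $v=0$.

(iv) Let $g\in\EC$ be superharmonic. List the nonzero values of $|g|$, with multiplicity, as $g^*_1\ge g^*_2\ge\cdots$, adding zeros if there are finitely many. At most $k-1$ points satisfy $|g_x|>g^*_k$. A matching of size $2k-1$ therefore has a pair that avoids these points, and so $\sigma_{2k-1}(s)\le2g_k^*$. Thus $0\le\sigma_k(s)\le2g^*_{\lceil k/2\rceil}$. The last sequence belongs to $\EC$, by Property~\ref{relabel} applied to its odd and to its even terms. Hence $\sigma(s)\in\EC$.

For the converse, assume $\sup s<\infty$ and choose pairs $(x_k,y_k)$, $k\ge1$, greedily. Let $\mu_k$ be the supremum of the entries of $s$ outside the rows $x_1,\dots,x_{k-1}$ and the columns $y_1,\dots,y_{k-1}$. Some of these entries are diagonal, so $\mu_k\ge0$ and we can choose one of them with $s_{x_ky_k}\ge\mu_k/2$. The sequence $\mu$ is nonincreasing, whence
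\begin{equation}\label{greedy}
\mu_k\le2\sigma_k(s),\qquad \sum_k\mu_k\le2\sup_{K,L}\per s[K,L].
\end{equation}
If $\sigma(s)\in\EC$, then $\mu\in\EC$. Put $u_{x_k}=\mu_k$ and $v_{y_k}=\mu_k$, and let $u,v$ vanish elsewhere. By Property~\ref{relabel}, $u,v\in\EC$. Given $x,y$, let $k$ be the first index such that $x=x_k$ or $y=y_k$. Then $s_{xy}\le\mu_k\le u_x+v_y$. If there is no such index, then $s_{xy}\le\lim_k\mu_k=0=u_x+v_y$. Lemma~\ref{sandwich} now gives a superharmonic $g$ with $|g|\le u+v$, so $g\in\EC$.

(v) If the minors are bounded above, then $\sup s<\infty$, and $\mu\in\ell_1$ by~\eqref{greedy}. We conclude as in (iv).

(iii) Given $\eps>0$, choose a finite set $Z$ such that $s_{xy}\le\eps$ for $x,y\notin Z$. Then $\sigma_k(s)\le\eps$ for $k>2\#Z$. So $\sigma(s)\in c_0$, and (iv) applies with $\EC=c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thA}]
The spaces in the statement are invariant under all bijections. By Property~\ref{dual}, a feasible $F$ thus has a dual pair in $\lb$ if and only if $\beta\in\lb$ and $\bp$ has a superharmonic function in $\lb$. The existence of such a function excludes the value $+\infty$ for $\bp$, and so does each of the stated conditions on $\bp$. Hence the two are equivalent by Proposition~\ref{exist}. Propositions~\ref{normal} and~\ref{strict} now give the four equivalences.

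If $F$ is isolated, then all circuits have nonpositive weight, so $\bp_{xy}\le-\tilde b_{yx}$. This bound is finite when $b$ is real valued.
\end{proof}

\begin{remark}
Countability cannot be dropped. On the first uncountable ordinal $\omega_1$, let $b_{xy}=0$ for $x\le y$ and $b_{xy}=-\infty$ otherwise. The identity is the only feasible bijection, it is isolated, and $\bp\le0$. A strict dual pair would give a strictly decreasing map $\omega_1\to\R$, which does not exist. The proof of Proposition~\ref{normal} still applies, so $b$ is not strongly regular for $\R^X$ or $\ell_\infty$.
\end{remark}

\section{Truncation procedure: proof of Theorem~\ref{thB}}\label{secB}

Membership of $\ell_{0,1}$ cannot be deduced from pointwise bounds alone, so we need a different construction. For a kernel $t$ and a real function $g$, put
\[
N_t(g)=\sup\Big\{\sum_i(g_{x_i}-g_{y_i}+t_{x_iy_i})\ \Big|\ (x_i,y_i)_i\text{ a matching}\Big\}.
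\]
The empty matching is allowed, so the terms may be replaced by their positive parts. The functional $N_t$ is lower semicontinuous for pointwise convergence. It is nondecreasing in $t$, and
\begin{equation}\label{Nprop}
N_{\max(t,t')}\le N_t+N_{t'},\qquad N_t(g+\phi)\le N_t(g)+2\|\phi\|_1 .
\end{equation}

\begin{lemma}\label{bv}
A function $g\in\ell_0$ belongs to $\ell_{0,1}$ if and only if $N_{\chi^M}(g)<\infty$ for all $M\ge1$.
\end{lemma}
\begin{proof}
Splitting the pairs $(x,G(x))$ according to the sign of $g_x-g_{G(x)}$ gives $\|g\|_{0,1,M}\le2N_{\chi^M}(g)$. Conversely, each pair of a matching has a point in common with at most two others. So the pairs can be split into three classes of mutually disjoint pairs. Each class defines a product of disjoint transpositions, whence $N_{\chi^M}(g)\le3\|g\|_{0,1,M}$.
\end{proof}

Fix a closed kernel $s$. A triple $w=(\alpha,g,\gamma)$ of real functions is \emph{admissible} for $t$ if
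\begin{equation}\label{adm}
g_y+s_{xy}\le g_x,\qquad \alpha_x\le g_x\le\gamma_x,\qquad \alpha_x+t_{xy}\le\gamma_y
\end{equation}
for all $x,y$. We call $g$ its \emph{centre} and $|w|=\sum_x(\gamma_x-\alpha_x)$ its \emph{width}. In terms of $p=g-\alpha$ and $q=\gamma-g$, the last two conditions read
\begin{equation}\label{pq}
p,q\ge0,\qquad g_x-g_y+t_{xy}\le p_x+q_y .
\end{equation}
In particular, $N_t(g)\le\|p\|_1+\|q\|_1=|w|$.

We shall use the duality theorem for the finite assignment problem~\cite[Chapter~17]{Sc}. It states that if a square matrix $(a_{ij})$ over $\rmax$ has a permutation of finite weight, then there are reals $r_i,\kappa_j$ such that $a_{ij}\le r_i+\kappa_j$ and $\sum_ir_i+\sum_j\kappa_j$ is the maximal weight of a permutation.

\begin{lemma}\label{finite}
If $\langle s,t\rangle\le C<\infty$, then on every nonempty finite set $Y\subset X$ there is a triple of width at most $C$ that satisfies~\eqref{adm} for $x,y\in Y$.
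\end{lemma}
\begin{proof}
Let $Y'=\{x'\mid x\in Y\}$ be a disjoint copy of $Y$. Define a matrix indexed by $Y\cup Y'$ by
\[
a_{xy}=s_{xy},\qquad a_{y'x'}=t_{xy},\qquad a_{xx'}=a_{x'x}=0,
\]
the other entries being $-\infty$. Consider a permutation of finite weight. Let $K$ be the set of rows of $Y$ that it sends into $Y$, and let $L$ be the image of $K$. The permutation must use the entries $(x,x')$ for $x\notin K$ and $(y',y)$ for $y\notin L$. It therefore sends the rows $L'$ onto the columns $K'$, and its weight is at most $\per s[K,L]+\per t[K,L]\le C$. The choice $K=L=\emptyset$ has weight $0$.

Let $r,\kappa$ be given by duality. Lemma~\ref{sandwich}, applied on $Y$, yields a superharmonic $g$ with $-\kappa_x\le g_x\le r_x$. Put $p_x=r_x+\kappa_{x'}$ and $q_x=r_{x'}+\kappa_x$. These numbers are nonnegative and their total is at most $C$. Finally,
\[
g_x-g_y+t_{xy}\le r_x+\kappa_y+r_{y'}+\kappa_{x'}=p_x+q_y .\qedhere
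\]
\end{proof}

For a bounded function $g$, let $\osc g=\limsup_{x\to\infty}g_x-\liminf_{x\to\infty}g_x$.

\begin{lemma}\label{approx}
Let $s$ and $t$ be bounded above, and suppose that $\langle s,t^{(\eps,Z)}\rangle\le C<\infty$. Then there is a triple admissible for $t$, of width at most $C$, whose centre $g$ is bounded and satisfies $\osc g\le\eps$.
\end{lemma}
\begin{proof}
Write $t'=t^{(\eps,Z)}$. Apply Lemma~\ref{finite} to $t'$ along finite sets $Y$ increasing to $X$, and denote the resulting functions by $g^Y,p^Y,q^Y$. Along a subsequence, $p^Y$ and $q^Y$ converge pointwise to $p,q\ge0$ with $\|p\|_1+\|q\|_1\le C$. Put
\[
e_{xy}=\max(s_{xy},\ t'_{yx}-p_y-q_x).
\]
The kernel defined on $Y$ by the same formula with $p^Y,q^Y$ has the superharmonic function $g^Y$, so it has no circuit of positive weight. Passing to the limit, neither has $e$.

Choose $R\ge\eps+C$ with $e\le R$. Then $e_{xy}\ge-R$ for $x,y\notin Z$. Consider a path without repeated points. The portion between its first and last points outside $Z$, if there are any, has weight at most $R$, since one arc of weight at least $-R$ closes it into a circuit. The rest of the path has at most $\#Z$ arcs. Hence $e^+\le(\#Z+1)R$, and $e^+$ is closed.

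By Proposition~\ref{exist}(ii), $e$ has a bounded superharmonic function $g$. This function is superharmonic for $s$ and satisfies~\eqref{pq} for $t'$, hence for $t$. In particular $g_x-g_y\le\eps+p_x+q_y$ for $x,y\notin Z$. Since $p$ and $q$ tend to $0$, we get $\osc g\le\eps$.
\end{proof}

We must now let $\eps$ tend to $0$. A pointwise limit of the centres need not converge at infinity, so we shall modify them to obtain uniform convergence. For $\eta>0$ and real $u,v$, put
\[
m_\eta(u,v)=\max\big(u-\eta,\ \min(v,u+\eta)\big).
\]
This number is within $\eta$ of $u$, and it equals $v$ when $|u-v|\le\eta$. Moreover
\begin{equation}\label{exchange}
m_\eta(u,v)+m_\eta(v,u)=u+v .
\end{equation}
The map $m_\eta$ is nondecreasing in both variables and commutes with the addition of a common constant. Therefore
\begin{equation}\label{nonexp}
m_\eta(u,v)-m_\eta(u',v')\le\max(u-u',\,v-v').
\end{equation}
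We apply $m_\eta$ pointwise to functions and componentwise to triples. By~\eqref{nonexp} it preserves each inequality in~\eqref{adm}, so it sends two admissible triples to an admissible triple.

\begin{lemma}\label{limit}
Let $s$ and $t$ be bounded above, and suppose that $\langle s,t\rangle_\infty<\infty$. Then there is a triple admissible for $t$, of finite width, whose centre belongs to $c_0$.
\end{lemma}
\begin{proof}
Let $V(\eps)$ be the infimum of the widths of the admissible triples whose centre is bounded and has oscillation at most $\eps$. By Lemma~\ref{approx}, $V(\eps)\le\langle s,t\rangle_\infty$. So $V(\eps)$ increases to a finite limit $V_0$ as $\eps$ decreases to $0$. Choose a decreasing sequence $0<\eps_n\le2^{-n}$ with $V(\eps_n)\ge V_0-2^{-n}$. Then choose admissible triples $v^n$ with $|v^n|\le V_0+2^{-n}$, whose centres $g^n$ are bounded and satisfy $\osc g^n\le\eps_n$. Adding a constant to all three components, we may assume that $\liminf_xg^n_x=0$. Then $|g^{n+1}-g^n|\le2\eps_n$ outside a finite set.

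Put $w^1=v^1$ and
\[
w^{n+1}=m_{2\eps_n}(w^n,v^{n+1}),\qquad \hat w^n=m_{2\eps_n}(v^{n+1},w^n).
\]
All these triples are admissible. By induction, the centre of $w^n$ coincides with $g^n$ outside a finite set. It follows that the same is true of the centre of $\hat w^n$, so $|\hat w^n|\ge V(\eps_n)$. By~\eqref{exchange}, $|w^{n+1}|+|\hat w^n|=|w^n|+|v^{n+1}|$. Hence
\[
|w^{n+1}|\le|w^n|+(V_0+2^{-n-1})-(V_0-2^{-n})\le|w^n|+2^{1-n},
\]
and the widths $|w^n|$ are bounded.

Each component of $w^{n+1}-w^n$ is bounded in absolute value by $2\eps_n$. So $w^n$ converges uniformly to an admissible triple, whose width is finite by Fatou's lemma. Its centre $g$ satisfies $\limsup_x|g_x|\le\eps_n+2\sum_{j\ge n}\eps_j$ for all $n$. Thus $g\in c_0$.
\end{proof}

A second truncation handles all the scales $M$ at once.

\begin{proposition}\label{exist01}
Let $s$ be closed, and let $t^1\le t^2\le\cdots$ be kernels, each bounded above. The following are equivalent:
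\begin{itemize}
\item[(a)] $s$ has a superharmonic function $g\in\ell_0$ with $N_{t^M}(g)<\infty$ for all $M$;
\item[(b)] $\sup s<\infty$, and $\langle s,t^M\rangle_\infty<\infty$ for all $M$.
\end{itemize}
\end{proposition}
\begin{proof}
Assume (a). Then $s$ is bounded above. Since $\per s[K,L]\le\sum_Kg-\sum_Lg$, we have $\langle s,t\rangle\le N_t(g)$ for every kernel $t$. Given $\eps>0$, choose a finite $Z$ such that $g_x-g_y\le\eps$ for $x,y\notin Z$. The entries raised in passing from $t$ to $t^{(\eps,Z)}$ then contribute only nonpositive terms, so $N_{t^{(\eps,Z)}}(g)=N_t(g)$. Hence $\langle s,t\rangle_\infty\le N_t(g)$, which gives (b).

Assume (b). Lemma~\ref{limit} provides superharmonic functions $g^M\in c_0$ and functions $p^M,q^M\in\ell_1$ satisfying~\eqref{pq} for $t^M$. By dominated convergence, we can choose $0<\eta_M\le2^{-M}$ such that
\[
\sum_x\big(\min(2\eta_M,p^{M+1}_x)+\min(2\eta_M,q^{M+1}_x)\big)\le2^{-M}.
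\]
Put $h^1=g^1$ and $h^{M+1}=m_{\eta_M}(h^M,g^{M+1})$. By induction, $h^M$ is superharmonic and coincides with $g^M$ outside a finite set. So $h^M\in c_0$, and $N_{t^M}(h^M)<\infty$ by~\eqref{Nprop}.

Fix $j\le M$ and $x,y\in X$. Let $A=h^M_x-h^M_y+t^j_{xy}$, and define $A'$ in the same way from $h^{M+1}$. We have $A'\le A+2\eta_M$. By~\eqref{nonexp}, \eqref{pq} and $t^j\le t^{M+1}$, we also have $A'\le\max(A,\,p^{M+1}_x+q^{M+1}_y)$. Therefore
\[
A'\le\max(A,0)+\min(2\eta_M,p^{M+1}_x)+\min(2\eta_M,q^{M+1}_y).
\]
Summing over a matching gives $N_{t^j}(h^{M+1})\le N_{t^j}(h^M)+2^{-M}$.

The sequence $h^M$ converges uniformly to a superharmonic function $h\in c_0$. By lower semicontinuity, $N_{t^j}(h)\le N_{t^j}(h^j)+1<\infty$ for every $j\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thB}]
We show that, for a feasible $F$, the conditions on $\beta$ and $\bp$ in each part are equivalent to the existence of a dual pair in $\ell_{0,1}$. The theorem then follows from Propositions~\ref{normal} and~\ref{strict}.

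(i) The existence of such a pair forces $\beta=g+f\circ F\in\ell_0$, so we may assume $\beta\in\ell_0$. The kernels $\tau^M$ are then bounded above, and they increase with $M$. Let $g\in\ell_0$ and $f=(\beta-g)\circ F^{-1}$. Then $f\in\ell_0$ and
\[
g_x-g_y+\beta_y-\beta_x=f_{F(y)}-f_{F(x)} .
\]
From~\eqref{tau} and~\eqref{Nprop} we get
\[
\max\big(N_{\chi^M}(g),N_{\chi^M}(f)\big)\le N_{\tau^M}(g)\le N_{\chi^M}(g)+N_{\chi^M}(f).
\]
By Lemma~\ref{bv}, $f$ and $g$ both belong to $\ell_{0,1}$ if and only if $N_{\tau^M}(g)<\infty$ for all $M$. We conclude by Property~\ref{dual} and Proposition~\ref{exist01}.

(ii) Under (TC), a feasible $F$ with bounded $\beta$ is locally bounded. Composition with $F$ or $F^{-1}$ then preserves $\ell_{0,1}$. So a dual pair in $\ell_{0,1}$ exists if and only if $\beta\in\ell_{0,1}$ and $\bp$ has a superharmonic function in $\ell_{0,1}$. Apply Lemma~\ref{bv} and Proposition~\ref{exist01} with $t^M=\chi^M$.

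(iii) Necessity follows from $\langle\bp,\chi^1\rangle\le\langle\bp,\chi^1\rangle_\infty$. Suppose that $C=\langle\bp,\chi^1\rangle$ is finite. Clearly $\bp_{xx}\le C$. For $x\ne y$, take a nearest neighbour path $x=z_0,\dots,z_n=y$ without repetition. The sets $K=\{z_0,\dots,z_{n-1}\}$ and $L=\{z_1,\dots,z_n\}$ give $\bp_{xy}\le\per\bp[K,L]\le C$. Thus $\bp$ is closed.

Apply Lemma~\ref{finite} with $t=\chi^1$ on boxes $Y$ increasing to $X$, and normalise the centres $g^Y$ to vanish at a fixed point. By~\eqref{pq}, the sum of $|g^Y_x-g^Y_y|$ over the edges of $Y$ is at most $2kC$, where $k=1$ if $X=\N$. In particular $|g^Y|\le2kC$. A subsequence converges pointwise to a superharmonic function $g$ whose increments along the edges are summable.

The complement of a large box is connected. So the difference of any two values of $g$ there is bounded by a tail of the series of increments, and $g\in\ell_0$. Finally, each edge lies on a bounded number of paths of length at most $M$, whence $\|g\|_{0,1,M}<\infty$. Thus $g\in\ell_{0,1}$, as required in (ii).
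\end{proof}

\section{The saturation graph: proof of Theorem~\ref{thC}}\label{secC}

We have seen that the conditions on $\beta$ and $\bp$ in Theorems~\ref{thA} and~\ref{thB} are equivalent to the existence of a dual pair in $\lb$. Theorem~\ref{thC} therefore follows from the next proposition. Its proof adapts the telescoping arguments of~\cite[Section~2]{AGK} and the analysis of the saturation graph in~\cite[Proposition~5.1]{AGK}.

\begin{proposition}\label{tight}
Assume {\rm(TC)}, and let $F$ have a dual pair in $\lb\subset\ell_0$. Then $F$ is strongly isolated if and only if it is orbitwise strong. The same equivalence holds for each notion listed for $\lb$ in Theorem~\ref{thC}{\rm(a)--(c)}.
\end{proposition}
\begin{proof}
Let $(f,g)$ be any dual pair in $\lb$, with reduced kernel $c$. As $f$ and $g$ are bounded, (TC) gives $M$ such that $c_{xy}\ge-1$ implies $d(x,F(y))\le M$. Taking $y=x$, we get $\rho(F,I)\le M$. Hence
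\begin{equation}\label{range}
c_{xy}\ge-1\ \Longrightarrow\ d(x,y)\le2M .
\end{equation}
For a bijection $G=F\circ\pi$ we have
\[
\Delta_x=-c_{x\pi(x)}+D_x,\qquad D_x=f_{F(x)}-f_{G(x)} .
\]

We claim that the sums of $D$ tend to $0$ along the sets used in each of the notions under consideration. If the orbit of $x$ under $\pi$ is finite, the sum over $O_n$ is eventually zero. If it is infinite, the sum equals $f_{F(\pi^{-n}(x))}-f_{F(\pi^{n+1}(x))}$, which tends to $0$ since $f\in\ell_0$.

In cases (a) and (b), either $f\in\ell_1$, or $f\in\ell_{0,1}$ and $\rho(G\circ F^{-1},I)=\rho(G,F)<\infty$. So $D$ is summable, and summing orbit by orbit gives $\sum_xD_x=0$.

In case (c), $F$ and $G$ move points by at most some integer $R$. The sets $F(X_n)$ and $G(X_n)$ have the same cardinality and lie between $X_{n-R}$ and $X_{n+R}$. Thus
\[
\Big|\sum_{x\in X_n}D_x\Big|\le\#(X_{n+R}\setminus X_{n-R})\sup_{y\notin X_{n-R}}|f_y-\lim f|\longrightarrow0 .
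\]
This proves the claim.

Each lower limit in Definition~\ref{def-strong} that concerns us is therefore the sum of the nonnegative terms $-c_{x\pi(x)}$, taken over the orbit or over $X$. If $F$ is strongly isolated, Proposition~\ref{strict} allows us to choose the pair strict, and these sums are positive.

Conversely, suppose that $F$ is a solution in one of the senses considered. The \emph{saturation graph} has as arcs the pairs $(x,y)$ with $x\ne y$ and $c_{xy}=0$. It contains no elementary circuit, and no doubly infinite path of distinct points. Indeed, let $\pi$ be the shift along such a circuit or path, extended by the identity. By~\eqref{range}, $G=F\circ\pi$ is at a finite distance from $F$, and all the terms $c_{x\pi(x)}$ vanish, a contradiction.

Fix $x$. The saturation graph is locally finite by~\eqref{range}. If infinitely many points could be reached from $x$ and infinitely many could reach $x$, K\"onig's lemma would give a doubly infinite path through $x$. Its points would be distinct because the graph has no circuit. So one of the two sets is finite.

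Suppose that the set $U$ of points reachable from $x$, including $x$, is finite. By~\eqref{range}, there is $\eps>0$ such that all the negative entries of $c$ in the rows of $U$ are at most $-\eps$. An elementary circuit starting at $x$, or a path from $x$ to a point outside $U$, must use a negative entry of $c$. The first such entry lies in a row of $U$, so the weight is at most $-\eps$. This bounds the circuits through $x$ and gives $\limsup_zc^+_{xz}\le-\eps$.

If instead only finitely many points can reach $x$, the same argument for the transpose of $c$ bounds the circuits and gives $\limsup_yc^+_{yx}<0$. By~\eqref{iso-c}, $F$ is strongly isolated.
\end{proof}

\begin{remark}
The computation on orbits does not use (TC). So, for any kernel, a bijection with a strict dual pair in $\ell_0$ is orbitwise strong. Two distinct bijections cannot both be orbitwise strong, since exchanging them preserves the sets $O_n$ and changes the sign of $\Delta$. The solution in Theorem~\ref{thA}(iii),(iv) and in Theorem~\ref{thB} is therefore unique. This fails for $\ell_\infty$. On $\Z$, let $b_{xx}=b_{x,x+1}=0$ and let all other entries be $-\infty$. Then both the identity and the shift satisfy the conditions of Theorem~\ref{thA}(ii).
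\end{remark}

\end{document}
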